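# A RESCALING PROOF OF THE DISCRETIZATION ERROR ESTIMATE FOR MULTIVARIATE REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bohn and Griebel proved that the bias of regression on a ball in a finite-dimensional space is controlled by the best approximation error of the whole space, once the radius is matched to an inverse inequality. We prove their theorem, with the same radius and constants, by rescaling an arbitrary approximant. The argument needs no orthogonal projector, no best approximant and no conditional measure, and it applies unchanged to star-shaped search sets. We also give a short, self-contained proof of their sampling error bound and recover their rates for sparse grids and hyperbolic crosses.

**Key words.** regression, discretization error, inverse inequality, radial retraction, sampling error, sparse grids

**AMS subject classifications.** 62J02, 41A25, 41A63

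**1. Introduction.** The error of a regression method is commonly split into a bias, which is caused by the choice of the search set, and a sampling error. For balls in dense subspaces of $L_2$, the bias is described by interpolation theory, see [6],[15]. Grid-based methods work instead with a ball $V_{h,b}$ of radius $b$ in a finite-dimensional space $V_h$. One then wants a radius for which the ball approximates as well as the space.

The main result of Bohn and Griebel, Theorem 6 of [4], provides such a radius; see also the thesis [3]. Let $\hat f$ minimize the error functional $\mathscr E$ and let $c(h)$ be the constant of an inverse inequality for $V_h$. For $b=c(h)\|\hat f\|_{L_2}$, the minimizer $f_{V_{h,b}}$ over the ball satisfies

$$\mathscr E(f_{V_{h,b}})-\mathscr E(\hat f)\le C\inf_{f\in V_h}\|f-\hat f\|_{L_2}.$$

For the squared loss, the left-hand side equals the square of the infimum. The proof in [4], the simplest earlier one known to us, rests on three lemmas. They establish the Lipschitz continuity of $\mathscr E$, an identity for the conditional mean of the data, and a norm bound for the orthogonal projection of $\hat f$ onto $V_h$.

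Our proof rests on one observation: an approximant whose norm exceeds that of $\hat f$ does not get worse when it is scaled down to that norm. This follows in one line from $2uv\le u^2+v^2$ and replaces the projection. The conditional mean is not needed either, since a quadratic polynomial with a minimum at zero has no linear term. The original proof is already short, and we keep its Lipschitz step. The gain lies in the constructions which are no longer required. In particular, the linearity of $V_h$ plays no role.

The ingredients are classical. The rescaling computation is the one behind the inequality of Dunkl and Williams [8]. It reflects the fact that the radial retraction onto a ball of a Hilbert space is nonexpansive, cf. [7]. The argument with the quadratic polynomial is the usual first-order optimality condition. Our contribution is their use for the theorem of [4].

To reach the convergence rates of [4], we also reprove the sampling error bound used there. We average an exponential moment over the search set, as in PAC-Bayesian analysis [1],[17], and restrict the average to a shrunken copy of that set, a device we take from [2],[10]. The bound itself is not new. Similar ones follow from covering arguments [6],[13], and heavier tools remove its logarithm [12],[14].

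Section 2 fixes the setting. Section 3 contains the main theorem and its complete proof. We treat the sampling error in section 4 and the two examples of [4] in section 5. Section 6 closes the paper.

**2. Function regression.** Let $T\subset\mathbb R^m$ be compact and let $\rho$ be a Borel probability measure on $T\times\mathbb R^d$ with marginal $\rho_T$ on $T$. We write $|\cdot|$ for the Euclidean norm and assume that $|\mathbf x|\le r$ for $\rho$-almost every $(\mathbf t,\mathbf x)$. The remaining notation is collected in Table 1.

TABLE 1. *Notation.*

| Symbol | Meaning |
|---|---|
| $L_2$, $L_\infty$ | $L_{2,\rho_T}(T;\mathbb R^d)$, $L_{\infty,\rho_T}(T;\mathbb R^d)$ |
| $\Vert\cdot\Vert$, $\langle\cdot,\cdot\rangle$ | norm and inner product of $L_2$ |
| $V_h$ | finite-dimensional subspace of $C(T;\mathbb R^d)$ with a norm $\Vert\cdot\Vert_{V_h}$ |
| $V_{h,b}$ | $\{f\in V_h:\Vert f\Vert_{V_h}\le b\}$ |
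| $\mathscr Z_n$ | independent samples $(\mathbf t_i,\mathbf x_i)$, $i=1,\dots,n$, from $\rho$ |

Let $\tilde\psi:\mathbb R^d\to[0,\infty)$ be Lipschitz continuous on bounded sets. In [4] it is also even and convex, which we do not need. The *squared loss* is $\tilde\psi=|\cdot|^2$. We set

$$\mathscr E(f):=\int_{T\times\mathbb R^d}\tilde\psi(f(\mathbf t)-\mathbf x)\,\mathrm d\rho,\qquad \mathscr E_{\mathscr Z_n}(f):=\frac1n\sum_{i=1}^n\tilde\psi(f(\mathbf t_i)-\mathbf x_i).$$

Both functionals are continuous on $C(T;\mathbb R^d)$. They therefore have minimizers $f_W$ and $f_{\mathscr Z_n,W}$ on every nonempty compact subset $W$, in particular on $V_{h,b}$.

**3. The discretization error.** The following statement is Theorem 6 of [4].

THEOREM 1. *Let $\hat f\in L_\infty$ minimize $\mathscr E$ over $L_2$. Assume the inverse inequality*

$$\|f\|_{V_h}\le c(h)\|f\|\qquad\text{for all }f\in V_h \tag{1}$$

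*and set $b:=c(h)\|\hat f\|$. Let $M:=\max_{f\in V_{h,b}\cup\{\hat f\}}\|f\|_{L_\infty}$ and let $C>0$ be a Lipschitz constant of $\tilde\psi$ on $\{|\mathbf y|\le M+r\}$. Then*

$$\mathscr E(f_{V_{h,b}})-\mathscr E(\hat f)\le C\inf_{f\in V_h}\|f-\hat f\|. \tag{2}$$

*For the squared loss,*

$$\mathscr E(f_{V_{h,b}})-\mathscr E(\hat f)=\inf_{f\in V_h}\|f-\hat f\|^2. \tag{3}$$

*Proof.* By (1), the ball $V_{h,b}$ contains every $f\in V_h$ with $\|f\|\le\|\hat f\|$. For any other $f\in V_h$, it contains $\lambda f$ with $\lambda:=\|\hat f\|/\|f\|<1$, and

$$\|\lambda f-\hat f\|^2=\lambda\big(2\|f\|\|\hat f\|-2\langle f,\hat f\rangle\big)\le\lambda\|f-\hat f\|^2\le\|f-\hat f\|^2. \tag{4}$$

So the infima in (2) and (3) do not change if they are taken over $V_{h,b}$.

Let $g\in V_{h,b}$. Both $g(\mathbf t)-\mathbf x$ and $\hat f(\mathbf t)-\mathbf x$ have length at most $M+r$ almost surely. The Lipschitz condition and the Cauchy–Schwarz inequality give

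$$\mathscr E(g)-\mathscr E(\hat f)\le C\int_T|g-\hat f|\,\mathrm d\rho_T\le C\|g-\hat f\|.$$

For the squared loss, expanding the square gives

$$\mathscr E\big(\hat f+\theta(g-\hat f)\big)-\mathscr E(\hat f)=\beta\theta+\|g-\hat f\|^2\theta^2 \tag{5}$$

with a real number $\beta$ independent of $\theta$. The left-hand side is nonnegative for all $\theta\in\mathbb R$. Hence $\beta=0$, and $\theta=1$ yields $\mathscr E(g)-\mathscr E(\hat f)=\|g-\hat f\|^2$. Taking the infimum over $g\in V_{h,b}$ proves (2) and (3). ∎

The proof only asks that $V_h$ be stable under multiplication by $\lambda\in[0,1]$. It therefore covers search sets for which no linear projector is available.

COROLLARY 2. *In the setting of Theorem 1, let $S\subset V_h$ be nonempty with $\lambda S\subset S$ for all $\lambda\in[0,1]$. Then*

$$\inf_{g\in S\cap V_{h,b}}\mathscr E(g)-\mathscr E(\hat f)\le C\inf_{f\in S}\|f-\hat f\|.$$

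*For the squared loss, the left-hand side equals $\inf_{f\in S}\|f-\hat f\|^2$.*

*Proof.* Replace $V_h$ by $S$ and $V_{h,b}$ by $S\cap V_{h,b}$ in the preceding proof. ∎

Admissible sets $S$ include the functions with at most $k$ nonzero coefficients in a given basis, and the functions which obey a fixed uniform bound. We use the latter in section 5.

**4. The sampling error.** From now on we consider the squared loss. Let $W\subset C(T;\mathbb R^d)$ be nonempty, compact and convex. Let $c_\psi>0$ be such that, for every $f\in W$,

$$\ell_f(\mathbf t,\mathbf x):=|f(\mathbf t)-\mathbf x|^2\le c_\psi\qquad\rho\text{-almost everywhere}. \tag{6}$$

THEOREM 3. *Let $W$ lie in a subspace of dimension at most $N$, where $N\ge1$, and let $0<\delta<1$. With probability at least $1-\delta$, every minimizer $f_{\mathscr Z_n,W}$ satisfies*

$$\mathscr E(f_{\mathscr Z_n,W})-\mathscr E(f_W)\le\frac{c_\psi}{n}\Big(28N\log\Big(1+\frac nN\Big)+16\log\frac1\delta\Big). \tag{7}$$

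*Proof.* By continuity, (6) holds at every point of the support of $\rho$. This support almost surely contains all samples. On it we have

$$|f-g|\le2\sqrt{c_\psi}\quad\text{and}\quad|\ell_f-\ell_g|\le2\sqrt{c_\psi}\,|f-g|\qquad\text{for all }f,g\in W. \tag{8}$$

Put $D(f):=\mathscr E(f)-\mathscr E(f_W)$ and $D_n(f):=\mathscr E_{\mathscr Z_n}(f)-\mathscr E_{\mathscr Z_n}(f_W)$.

Fix $f\in W$ and consider the expansion (5) with $f_W,f$ in place of $\hat f,g$. As $W$ is convex, it is nonnegative for $0\le\theta\le1$. Thus $\beta\ge0$ and $\|f-f_W\|^2\le D(f)$. By (6) and (8), the random variable $Y:=(\ell_f-\ell_{f_W})/(8c_\psi)$ satisfies

$$|Y|\le\frac18,\qquad\mathbb EY=\frac{D(f)}{8c_\psi},\qquad\mathbb EY^2\le\frac{D(f)}{16c_\psi}.$$

Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, we get $\mathbb Ee^{-Y}\le\exp(-D(f)/(16c_\psi))$. The samples are independent, so

$$F(f):=\exp\Big(\frac{n}{16c_\psi}\big(D(f)-2D_n(f)\big)\Big)$$

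has expectation at most $1$.

Let $\mu$ be the normalized Lebesgue measure on $W$ within its affine hull, or the point mass if $W$ is a single point. The function $F$ is jointly continuous in $f$ and the samples. By Tonelli's theorem and Markov's inequality, $\int_WF\,\mathrm d\mu\le1/\delta$ with probability at least $1-\delta$.

On this event, let $g$ be any minimizer of $\mathscr E_{\mathscr Z_n}$ over $W$, so that $D_n(g)\le0$. For $0<\tau<1$, the set $(1-\tau)g+\tau W$ lies in $W$ and has measure at least $\tau^N$. By (8), each of its elements $f$ satisfies $|\ell_f-\ell_g|\le4\tau c_\psi$ on the support of $\rho$. Hence $D(f)-2D_n(f)\ge D(g)-12\tau c_\psi$ on this set, and

$$\tau^N\exp\Big(\frac{n}{16c_\psi}\big(D(g)-12\tau c_\psi\big)\Big)\le\int_WF\,\mathrm d\mu\le\frac1\delta.$$

Take logarithms and choose $\tau=N/(N+n)$. Since $\tau\le\frac Nn\log(1+\frac nN)$, this gives (7). ∎

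Theorem 3 takes the place of estimate (44) in [4]. That estimate is derived from a concentration theorem and a covering number bound in [6], an inversion by the Lambert function, and an assumption on the jumps of the error distribution, see (43) in [4]. None of these is needed above.

**5. Examples.** We now combine the two theorems. Let $d=1$, let $\rho_T$ be the normalized Lebesgue measure and let $h=2^{-L}$. The norm of $V_h$ is that of the mixed Sobolev space $H^1_{\rm mix}$. We assume that $\hat f$ is bounded and lies in $H^s_{\rm mix}$. For both families below, we quote the following facts from approximation theory in the form used in section 5 of [4]:

$$\dim V_h=\mathscr O(2^LL^{m-1}),\qquad\|f\|_{L_\infty}\le c_m\|f\|_{V_h},\qquad\|f\|_{V_h}\le c_m2^L\|f\|\quad(f\in V_h), \tag{9}$$

$$\inf_{f\in V_h}\|f-\hat f\|=\mathscr O(2^{-sL}L^a). \tag{10}$$

Here $c_m$ depends only on $m$.

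**5.1. Piecewise linear functions on sparse grids.** Let $T=[0,1]^m$ and let $U_l$ be the space of continuous piecewise linear functions on the uniform grid of width $2^{-l}$ in $[0,1]$. The space $V_h$ is the sum of all $U_{l_1}\otimes\dots\otimes U_{l_m}$ with $l_j\ge1$ and $\sum_jl_j\le L+m-1$. Then (9) and (10) hold for $0<s\le2$ with $a=m-1$, see [5],[9],[11].

**5.2. Fourier polynomials on hyperbolic crosses.** Let $T=[-\pi,\pi]^m$ and take the Sobolev spaces to be periodic. The space $V_h$ consists of the real trigonometric polynomials whose frequencies satisfy $\prod_j\max(|k_j|,1)\le2^L$. Then (9) and (10) hold for all $s>0$ with $a=0$, see [16].

**5.3. Overall rate and balancing.** Let $b=c_m2^L\|\hat f\|$ and fix $\delta$. Adding (3) and (7) for $W=V_{h,b}$ shows that, with probability at least $1-\delta$,

$$\mathscr E(f_{\mathscr Z_n,W})-\mathscr E(\hat f)=\mathscr O\Big(2^{-2sL}L^{2a}+c_\psi\frac{2^LL^{m-1}}{n}\log\Big(2+\frac{n}{2^LL^{m-1}}\Big)\Big). \tag{11}$$

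By (9), we may take $c_\psi=(c_mb+r)^2=\mathscr O(2^{2L})$. This gives estimates (48) and (53) of [4]. The choice $2^L\sim n^{1/(2s+3)}$ then yields the rate $n^{-2s/(2s+3)}$ up to logarithms.

Under the hypothesis $c_\psi=\mathscr O(1)$, which is how $M$-boundedness enters in [4], estimate (11) gives (47) and (52) of [4]. The choice $2^L\sim n^{1/(2s+1)}$ then yields $n^{-2s/(2s+1)}$ up to logarithms.

The balls $V_{h,b}$ contain the constants $\pm b$, so they meet this hypothesis only if $\hat f=0$. As suggested in [4], it can be enforced by taking $W=S\cap V_{h,b}$ with $S=\{f\in V_h:\|f\|_{L_\infty}\le M_0\}$ for a fixed $M_0$. The orthogonal projection of $\hat f$ need not lie in $S$, but Corollary 2 and Theorem 3 both apply. Hence (11) holds for this $W$ with $c_\psi=(M_0+r)^2$, provided that (10) holds with $S$ in place of $V_h$.

This proviso is met, for example, in subsection 5.2 with $s>1/2$. There, the Fourier coefficients of $\hat f$ are absolutely summable by the Cauchy–Schwarz inequality. If $M_0$ is at least the sum of their moduli, then the best approximants, being partial Fourier sums, lie in $S$.

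**6. Concluding remarks.** The discretization error estimate of Bohn and Griebel follows at full strength from the rescaling inequality (4), one integration of the Lipschitz condition and the expansion (5). The same proof covers every star-shaped subset of the discretized space. Our sampling bound, in contrast, uses convexity in two places. For nonconvex sets, such as those produced by adaptive sparse grids, Corollary 2 controls the bias, while the sampling error requires a separate argument.
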